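\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\mathbf e}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\DeclareMathOperator{\Li}{Li}
\DeclareMathOperator{\Ls}{Ls}
\DeclareMathOperator{\Lim}{Lim}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title[A Short Proof of the Limit Theorem for Stochastic Semigroups]
{A Short Proof of the Block-Triangular Limit Theorem for Stochastic Semigroups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $q(\beta)$ be positive probability vectors whose components split, as
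$\beta\to\infty$, into blocks of separated scales, with finite positive
limiting ratios inside each block. Cunden, Czartowski, Gramegna and Ligab\`o
proved that the semigroups of $q(\beta)$-preserving stochastic matrices
converge, in the sense of Kuratowski, to a semigroup of block-upper-triangular
matrices. We give a short, self-contained proof of their theorem in its full
generality. Both inclusions are read off from one scalar,
$\max_j(q(\beta)P)_j/q_j(\beta)$, and the matrices that approximate a given $P$
are written down in one formula. For Gibbs vectors with at least two distinct
energies, we also show that the Hausdorff distance to the limit is of exact
order $e^{-\beta\gamma}$, where $\gamma$ is the smallest gap between distinct
energies.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

In the resource theory of athermality, conversions between energy-incoherent
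states are described by the stochastic matrices that fix the thermal
state~\cite{HO13}. For energies $E_1\geq\cdots\geq E_n$ and inverse temperature
$\beta\geq0$, that state is the Gibbs vector
\begin{equation}
\label{eq:Gibbs}
q(\beta)=\frac1{Z(\beta)}\bigl(e^{-\beta E_1},\ldots,e^{-\beta E_n}\bigr),
\qquad Z(\beta)=\sum_{i=1}^n e^{-\beta E_i},
\end{equation}
and the row-stochastic matrices $P$ with $q(\beta)P=q(\beta)$ form a semigroup
$\cS^{q(\beta)}$.

Which of these operations remain available at zero temperature? For
nondegenerate energies one finds the upper triangular stochastic matrices; see
Narasimhachar and Gour~\cite{NG15} and Bistro\'n and
Czartowski~\cite[Appendix~B]{BC24}. The general answer is due to Cunden,
Czartowski, Gramegna and Ligab\`o~\cite[Theorems~3.1 and~3.2]{CCGL26}. It
applies to every family $q(\beta)$, Gibbs or not, that splits into blocks of
separated scales with a positive limiting profile in each block. The limit of
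$\cS^{q(\beta)}$ consists of the block-upper-triangular stochastic matrices
whose diagonal blocks subpreserve these profiles.

The harder half of the theorem is to approximate such a matrix $P$ by elements
of $\cS^{q(\beta)}$. The proof in~\cite{CCGL26}, which is the only one we know
of, does this in two stages. First, $P$ is mixed with a fixed rank-one matrix,
with a weight that vanishes slowly enough to dominate two kinds of error. Then
the last row is overwritten to make $q(\beta)$ stationary. The new row is
controlled by a norm estimate, and its nonnegativity is established by two
asymptotic arguments, one for the last block and one for the others.

In this note we replace both stages by the formula
\begin{equation}
\label{eq:formula}
P^\beta=tP+\e^T(q-t\,qP),
\qquad q=q(\beta),\qquad \frac1t=\max_j\frac{(qP)_j}{q_j},
\end{equation}
where $\e=(1,\ldots,1)$. This matrix belongs to $\cS^q$ for \emph{every}
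stochastic $P$ and \emph{every} positive probability vector $q$. There is thus
no auxiliary rate to choose and no error term to compare with it. One only has
to see whether $t\to1$, and the same condition settles the other half of the
theorem.

The ingredients have precedents. The ratios $(qP)_j/q_j$ occur
in~\cite[Eq.~(4.4)]{CCGL26}, where their limits are observed to be at most one
for $P$ in the limiting semigroup. The matrix~\eqref{eq:formula} is a PageRank
matrix with damping factor $t$ whose personalisation vector is chosen to
produce a prescribed stationary vector, an inverse problem studied
in~\cite{CCR23}. Scaling down and then adding a rank-one matrix is also the
idea of the rounding procedure of Altschuler, Weed and
Rigollet~\cite[Algorithm~2]{AWR17}. Closest to our argument is the theorem of
Luo, Milz and Binder~\cite[Theorem~1]{LMB25} that a quantum channel has the same
robustness of athermality as its output on the Gibbs state. Classically, it
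says that $1/t$ is the least $c$ such that $P\leq cQ$ for some $Q\in\cS^q$. Our
contribution is to observe that this elementary fact yields both halves of the
limit theorem. We verify what we need directly, and the proofs rely on no
outside result.

\subsection{Outline of the paper}
Section~\ref{sec:prelim} fixes the notation and recalls Kuratowski convergence.
Section~\ref{sec:results} states the limit theorem, its Gibbs case and the rate
of convergence in that case, and ends with an example. All proofs are in
Section~\ref{sec:proofs}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Stochastic matrices}
Vectors are rows, and inequalities between vectors or matrices are entrywise.
We write $\Delta_{n-1}$ for the set of probability vectors in $\R^n$, and call
a vector \emph{positive} if all its components are. Let
\[
\cS=\{P\in\R^{n\times n}:P\geq0,\ P\e^T=\e^T\},
\qquad
\cS^q=\{P\in\cS:qP=q\}\quad(q\in\Delta_{n-1}).
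\]
A nonnegative square matrix $B$ is \emph{$p$-subpreserving} if $pB\leq p$. When
$p$ is uniform this says that no column sum exceeds one, and $B$ is called
\emph{column-substochastic}. We use the norm $\|A\|=\max_{i,j}|A_{ij}|$ on
matrices, and denote the associated Hausdorff distance by $d_H$.

\subsection{Kuratowski convergence}
Let $(A_\ell)_{\ell\geq1}$ be nonempty subsets of $\cS$. The \textbf{lower
limit} $\Li A_\ell$ is the set of limits of sequences $Q_\ell\in A_\ell$, and
the \textbf{upper limit} $\Ls A_\ell\supseteq\Li A_\ell$ is the set of their
subsequential limits~\cite[\S29]{Kur66}. For a family $(A_\beta)_{\beta\geq0}$,
the notation $\Lim A_\beta=A$ means that
$\Li A_{\beta_\ell}=\Ls A_{\beta_\ell}=A$ for every sequence
$\beta_\ell\to\infty$. To prove this it is enough to check two statements:
\begin{itemize}
\item[(L)] if $P\in A$, there are $P^\beta\in A_\beta$, defined for all large
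$\beta$, with $P^\beta\to P$;
\item[(U)] if $\beta_\ell\to\infty$, $Q_\ell\in A_{\beta_\ell}$ and
$Q_\ell\to P$, then $P\in A$.
\end{itemize}
The map $q\mapsto\cS^q$ is \textbf{Painlev\'e--Kuratowski continuous} at $p$ if
$\Li\cS^{p_\ell}=\Ls\cS^{p_\ell}=\cS^p$ whenever $p_\ell\to p$ in
$\Delta_{n-1}$.

\section{Results}
\label{sec:results}

The definitions and the two theorems of this section are those
of~\cite{CCGL26}. Proposition~\ref{prop:rate} is a quantitative supplement,
which plays no part in the proofs of the theorems.

\subsection{Multiscale profiles and the limiting semigroup}
Let $\mu=(m_1,\ldots,m_k)$ be a \textbf{composition} of $n$, that is, a list of
positive integers with sum $n$. It cuts a vector into consecutive blocks
$x=(x^1,\ldots,x^k)$ with $x^a\in\R^{m_a}$, and a matrix into blocks $P^{ab}$
of size $m_a\times m_b$.

\begin{defn}
\label{def:type}
A family $(q(\beta))_{\beta\geq0}$ in $\Delta_{n-1}$, positive for all large
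$\beta$, is \emph{of type $\mu$} if, as $\beta\to\infty$,
\begin{itemize}
\item[(i)] $q^a_i(\beta)/q^a_j(\beta)$ has a limit in $(0,\infty)$ for all
$a,i,j$;
\item[(ii)] $\|q^a(\beta)\|_1/\|q^{a+1}(\beta)\|_1\to0$ for $a=1,\ldots,k-1$.
\end{itemize}
By~(i), each $q^a(\beta)/\|q^a(\beta)\|_1$ tends to a positive probability
vector $q^a$. The tuple $(q^1,\ldots,q^k)$ is the \emph{multiscale profile} of
the family.
\end{defn}

\begin{defn}
\label{def:T}
The set $\cT^{q^1,\ldots,q^k}$ consists of the matrices $P\in\cS$ such that
\begin{equation}
\label{eq:T}
P^{ab}=0\quad\text{for all $a>b$},
\qquad
q^bP^{bb}\leq q^b\quad\text{for all $b$}.
\end{equation}
\end{defn}

This set is a semigroup, because the diagonal blocks of a product of
block-upper-triangular matrices are the products of their diagonal blocks.

\begin{thm}[{\cite[Theorem~3.1]{CCGL26}}]
\label{thm:general}
If $(q(\beta))_{\beta\geq0}$ is of type $\mu$ and has multiscale profile
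$(q^1,\ldots,q^k)$, then
\begin{equation}
\Lim\cS^{q(\beta)}=\cT^{q^1,\ldots,q^k}.
\end{equation}
Consequently, if $n\geq3$, there are boundary points of $\Delta_{n-1}$ at which
$q\mapsto\cS^q$ fails to be Painlev\'e--Kuratowski continuous.
\end{thm}

\subsection{Gibbs-preserving semigroups at zero temperature}
Energies $E_1\geq\cdots\geq E_n$ are \emph{of type $\mu$} if their distinct
values, in decreasing order, have multiplicities $m_1,\ldots,m_k$.

\begin{defn}
The set $\cT_\mu$ of \emph{BT-stochastic matrices} consists of those $P\in\cS$
for which $P^{ab}=0$ whenever $a>b$ and every $P^{bb}$ is
column-substochastic.
\end{defn}

\begin{thm}[{\cite[Theorem~3.2]{CCGL26}}]
\label{thm:Gibbs}
For energies of type $\mu$, the Gibbs vectors~\eqref{eq:Gibbs} satisfy
$\Lim\cS^{q(\beta)}=\cT_\mu$.
\end{thm}

\begin{prop}
\label{prop:rate}
In the setting of Theorem~\ref{thm:Gibbs}, assume $k\geq2$ and let $\gamma>0$
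be the smallest gap between distinct energies. Then, for every $\beta\geq0$,
\begin{equation}
e^{-\beta\gamma}\leq d_H\bigl(\cS^{q(\beta)},\cT_\mu\bigr)
\leq n\,e^{-\beta\gamma}.
\end{equation}
\end{prop}

\subsection{An example in dimension three}
Take the energies $(1,1,0)$, so that $\mu=(2,1)$ and
$q(\beta)\propto(\varepsilon,\varepsilon,1)$ with $\varepsilon=e^{-\beta}$. The
matrices
\[
P=\begin{pmatrix}0&1&0\\0&0&1\\0&0&1\end{pmatrix},
\qquad
R=\begin{pmatrix}0&1&0\\0&1&0\\0&0&1\end{pmatrix}
\]
both preserve the limiting vector $(0,0,1)$. For $P\in\cT_{(2,1)}$,
formula~\eqref{eq:formula} gives $1/t=1+\varepsilon$ and
\[
P^\beta=\frac{1}{1+\varepsilon}\,P
+\frac{\varepsilon}{(1+\varepsilon)(1+2\varepsilon)}\,
\e^T(1+\varepsilon,\varepsilon,0)\longrightarrow P.
\]
For $R\notin\cT_{(2,1)}$ it gives $1/t=2$ at every temperature. Thus
$q(\beta)R$ becomes close to $q(\beta)$ in absolute terms but not in relative
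terms, and it is the relative excess that decides membership of the limit.

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Write $\cT=\cT^{q^1,\ldots,q^k}$, and consider only $\beta$ so large that
$q(\beta)$ is positive. For $P\in\cS$ let
\[
\lambda_\beta(P)=\max_{1\leq j\leq n}\frac{(q(\beta)P)_j}{q_j(\beta)}.
\]
Since $q(\beta)P$ and $q(\beta)$ both sum to one, $\lambda_\beta(P)\geq1$.

By Definition~\ref{def:type}, $q^a_i(\beta)/q^b_j(\beta)$ tends to $0$,
$q^b_i/q^b_j$ or $\infty$ according as $a<b$, $a=b$ or $a>b$. The ratio at
position $j$ of block $b$ therefore satisfies
\begin{equation}
\label{eq:ratios}
\frac{(q(\beta)P)^b_j}{q^b_j(\beta)}
=\sum_{a,i}\frac{q^a_i(\beta)}{q^b_j(\beta)}\,P^{ab}_{ij}
\longrightarrow
\begin{cases}
\infty&\text{if $P^{ab}_{ij}>0$ for some $a>b$ and some $i$},\\[2pt]
(q^bP^{bb})_j/q^b_j&\text{otherwise}.
\end{cases}
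\end{equation}
Conditions~\eqref{eq:T} say exactly that all these limits are at most one.
Hence $\lambda_\beta(P)$ has a limit $\lambda_\infty(P)\in[1,\infty]$, and
\begin{equation}
\label{eq:criterion}
P\in\cT\iff\lambda_\infty(P)=1.
\end{equation}

\emph{Proof of \textup{(L)}.} Let $P\in\cT$. Put $q=q(\beta)$,
$t=1/\lambda_\beta(P)$ and $v=q-t\,qP$. By the choice of $t$ the vector $v$ is
nonnegative, and its components sum to $1-t$. So
\[
P^\beta=tP+\e^Tv
\]
is stochastic, and $qP^\beta=t\,qP+v=q$. By~\eqref{eq:criterion} we have
$t\to1$, whence $v\to0$ and $P^\beta\to P$.

\emph{Proof of \textup{(U)}.} Let $\beta_\ell\to\infty$, let
$Q_\ell\in\cS^{q(\beta_\ell)}$ converge to $P$, which is then stochastic, and
fix $c>1$. For large $\ell$ we have $P\leq cQ_\ell$: this is trivial at the
zero entries of $P$, and follows from convergence at the others. Then
\[
q(\beta_\ell)P\leq c\,q(\beta_\ell)Q_\ell=c\,q(\beta_\ell),
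\]
that is, $\lambda_{\beta_\ell}(P)\leq c$. As $c>1$ was arbitrary,
$\lambda_\infty(P)=1$, and $P\in\cT$ by~\eqref{eq:criterion}. This proves that
$\Lim\cS^{q(\beta)}=\cT$.

For the last assertion, take
$q(\beta)\propto(e^{-(n-1)\beta},\ldots,e^{-\beta},1)$, which tends to
$p=(0,\ldots,0,1)$. This family is of type $(1,\ldots,1)$, so every matrix in
$\Lim\cS^{q(\beta)}$ is upper triangular. If $n\geq3$, the permutation matrix
that exchanges the first two coordinates lies in $\cS^p$ and is not upper
triangular.
\end{proof}

\begin{rem}
The block structure was used only to obtain~\eqref{eq:criterion}. For an
arbitrary family of positive probability vectors $q(\beta)$, the arguments for
(L) and (U) show that the distance from $P\in\cS$ to $\cS^{q(\beta)}$ tends to
zero if and only if $\lambda_\beta(P)\to1$.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:Gibbs}]
The ratio $q_i(\beta)/q_j(\beta)=e^{-\beta(E_i-E_j)}$ equals one when $i$ and
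$j$ lie in the same block, and tends to zero when $i$ lies in an earlier block
than $j$. So $q(\beta)$ is of type $\mu$ and every $q^a$ is uniform. For this
profile $\cT^{q^1,\ldots,q^k}=\cT_\mu$, and Theorem~\ref{thm:general} applies.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
Put $q=q(\beta)$ and $\varepsilon=e^{-\beta\gamma}$, so that
$q_i/q_j\leq\varepsilon$ whenever $i$ lies in an earlier block than $j$.

Let $P\in\cT_\mu$. In the sum in~\eqref{eq:ratios}, the terms with $a=b$
contribute at most $1$ and the others at most $n\varepsilon$, so
$\lambda_\beta(P)\leq1+n\varepsilon$. For the matrix $P^\beta\in\cS^q$
constructed above, $P^\beta-P=\e^Tv-(1-t)P$ is a difference of two matrices with
entries in $[0,1-t]$. Hence $\|P^\beta-P\|\leq1-t\leq n\varepsilon$.

Conversely, let $Q\in\cS^q$. The equation $qQ=q$ shows that the diagonal blocks
of $Q$ are column-substochastic and that every entry below them is at most
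$\varepsilon$. Let $Q'$ be obtained by setting the latter entries to zero, and
let $r_i\leq n\varepsilon$ be the mass removed from row $i$. We return this
mass to the last block by a rank-one completion, as in~\cite{AWR17}. Let $s$ be
the sum of the $r_i$ over the last block. The column sums of the square matrix
$Q^{kk}$ fall short of one by nonnegative amounts that total $s$. These amounts
can therefore be written as $sw_j$, where $w\in\Delta_{n-1}$ is supported on
the last block. The matrix $P=Q'+r^Tw$ is stochastic and differs from $Q'$ only
in the last block column, and all column sums of $P^{kk}$ equal one. Thus
$P\in\cT_\mu$ and $\|P-Q\|\leq\max_ir_i\leq n\varepsilon$. This proves the
upper bound.

For the lower bound choose $i<j$ with $E_i-E_j=\gamma$, so that
$q_i=\varepsilon q_j$. Let $Q$ agree with the identity except for
\[
Q_{ii}=0,\qquad Q_{ij}=1,\qquad Q_{ji}=\varepsilon,\qquad Q_{jj}=1-\varepsilon.
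\]
Then $Q\in\cS^q$. Every $P\in\cT_\mu$ has $P_{ji}=0$, and so
$\|P-Q\|\geq\varepsilon$.
\end{proof}

\section*{Statements and Declarations}

\subsection*{Declaration on the use of AI}
This note, including its proofs, was written by an AI system.

\begin{thebibliography}{CCGL26}

\bibitem[AWR17]{AWR17}
J.~Altschuler, J.~Weed and P.~Rigollet,
\emph{Near-linear time approximation algorithms for optimal transport via
Sinkhorn iteration},
Advances in Neural Information Processing Systems \textbf{30} (2017);
arXiv:1705.09634.

\bibitem[BC24]{BC24}
R.~Bistro\'n and J.~Czartowski,
\emph{Local thermal operations and classical communication},
arXiv:2410.14550 (2024).

\bibitem[CCGL26]{CCGL26}
F.~D.~Cunden, J.~Czartowski, G.~Gramegna and M.~Ligab\`o,
\emph{Limits of stochastic semigroups and block-triangular majorisation},
arXiv:2609.04057 (2026).

\bibitem[CCR23]{CCR23}
G.~Contreras-Aso, R.~Criado and M.~Romance,
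\emph{Can the PageRank centrality be manipulated to obtain any desired
ranking?},
Chaos \textbf{33} (2023); arXiv:2211.12929.

\bibitem[HO13]{HO13}
M.~Horodecki and J.~Oppenheim,
\emph{Fundamental limitations for quantum and nanoscale thermodynamics},
Nature Communications \textbf{4} (2013), 2059.

\bibitem[Kur66]{Kur66}
K.~Kuratowski, \emph{Topology}, Vol.~I, Academic Press, 1966.

\bibitem[LMB25]{LMB25}
Y.~Luo, S.~Milz and F.~C.~Binder,
\emph{Thermodynamic criteria for signaling in quantum channels},
arXiv:2506.20428 (2025).

\bibitem[NG15]{NG15}
V.~Narasimhachar and G.~Gour,
\emph{Low-temperature thermodynamics with quantum coherence},
Nature Communications \textbf{6} (2015), 7689; arXiv:1409.7740.

\end{thebibliography}

\end{document}
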